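\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\Flat}{\mathrm{Flat}}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\title[Mixtures up to Linearly Many Edges]{Identifiability of Regular
Phylogenetic Mixtures up to Linearly Many Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Identifiability theorems for phylogenetic mixtures are usually generic, so
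they do not pass to submodels. We prove results that hold for all
\emph{regular} parameters: the trees are binary, the root distributions are
positive, and the transition matrices are positive and invertible. The
trees may be unrelated to each other. Suppose that two regular mixtures with
at most $r$ classes have the same marginals on all sets of at most $36r$
leaves. Then they give the same distribution, and every class of one agrees
with a class of the other, in both tree and edge parameters, on all but
$O(r)$ edges. Both bounds have optimal order, and neither depends on the
number of leaves or states. More generally, $m$ regular tree distributions
that satisfy a linear relation with no vanishing subsum differ pairwise on
$O(m)$ edges and jointly on $O(m\log m)$ edges. This yields a Kruskal-type
criterion for a given mixture to be identifiable among regular mixtures.
\end{abstract}

\maketitle

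\section{Introduction}

A phylogenetic mixture model divides the sites of an alignment into hidden
classes. Each class evolves by a Markov process on its own tree, and the
observed distribution of site patterns is a convex combination of the
distributions of the classes. The identifiability problem asks how much of
the trees and the transition matrices can be recovered from this
combination.

Most positive answers are generic. They are known for two or three classes
under some group-based models \cite{APRS,LS}. Rhodes and Sullivant \cite{RS}
allow exponentially many classes under the general Markov model, when the
trees have deep splits in common. Mossel and Roch \cite{MR} show that
mixtures of large trees with bounded branch lengths are typically
identifiable. A generic theorem has an exceptional set that is not
described, and a submodel may lie entirely inside it. For this reason Kagy
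and Sullivant \cite{KS} needed new arguments to carry the theorem of
\cite{RS} over to the Jukes-Cantor, Kimura, and strand symmetric models. The
difficulty returns with each new submodel, and whenever classes share
parameters.

Genericity cannot simply be dropped, since different mixtures do sometimes
coincide \cite{SSH,SV,MS}. Matsen, Mossel, and Steel \cite{MMS} showed that,
in the two-state symmetric model, two classes on one tree can mimic only
trees one nearest neighbor interchange away. Allman, Rhodes, and Sullivant
\cite{ARS} showed, without genericity, that fewer than $\kappa$ classes on
one tree cannot mimic a different binary tree, where $\kappa$ is the number
of states. They traced the known two-class examples to \emph{local
over-parameterization}: a coincidence on a small tree is extended to a large
one by attaching the same subtrees in every class.

This paper determines, up to a constant factor, how far from local a
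coincidence can be. We assume that the trees are binary, the root
distributions are positive, and the transition matrices are positive and
invertible. We show that two such $r$-class mixtures with the same
distribution have the same classes up to changes on $O(r)$ edges, and that
this order is attained. The trees need not share any structure. There is no
exceptional set, so the theorem applies to the positive invertible
parameters of all submodels at once. It complements the theorems of
\cite{RS,KS}, which allow far more classes at generic parameters.

The closest result in form is the splitting theorem of Lovitz and Petrov
\cite{LP}, which generalizes Kruskal's theorem \cite{Kruskal}. It implies
that $m$ rank one tensors satisfying a linear relation with no vanishing
subsum are proportional in all but $m-2$ factors. Theorem \ref{thm:main} is
an analogue for tree distributions. These do not factor, and distributions
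on different trees have no common notion of a small neighborhood, so the
proof is different.

The paper is organized as follows. Section \ref{sec:results} states the
results. Sections \ref{sec:cuts} and \ref{sec:distance} use column spaces of
flattenings to define a distance between tree distributions. Section
\ref{sec:leading} shows that a nonzero linear combination of tree
distributions has a leading term. Section \ref{sec:general} proves the main
theorem for this distance, and Section \ref{sec:edges} translates it into a
statement about edges. Section \ref{sec:marginals} treats marginals, the
corollaries, and the lower bounds.

\section{Definitions and Main Results}\label{sec:results}

Fix a set $X$ of $n\ge 3$ leaves and a number of states $\kappa\ge 2$. Trees
are unrooted and binary, so they have $2n-3$ edges. Logarithms are to base
$2$.

\begin{definition}
A \emph{weighted tree} $(T,M)$ is a tree $T$ with leaf set $X$ and a real
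$\kappa\times\kappa$ matrix $M_{uv}=M_{vu}^{\mathsf T}$ on each edge $uv$.
Its tensor has entries
\[
\sum \ \prod_{uv\in E(T)} M_{uv}(s_u,s_v),
\]
where the states $s_x\in[\kappa]$ at the leaves are fixed and the sum is
over the states at the internal vertices. The weighted tree is
\emph{regular} if every $M_{uv}$ is invertible and has positive entries. It
then \emph{represents} the probability distribution proportional to its
tensor, and we call this distribution \emph{regular}. A \emph{regular
mixture} is a convex combination, with positive weights, of regular
distributions, which are its \emph{classes}.
\end{definition}

Passing to conditional probabilities only rescales the rows and columns of
the $M_{uv}$. So the regular distributions are exactly those of the general
Markov model on binary trees with a positive root distribution and positive
invertible transition matrices. This covers all continuous-time models with
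irreducible rate matrices, positive finite branch lengths, and a positive
root distribution.

\begin{definition}
Let $\cP$ be a finite nonempty set of regular distributions. Its \emph{edit
number} $\ed(\cP)$ is the least $k$ with the following property: the members
of $\cP$ can be represented by regular weighted trees on one vertex set, so
that some $2n-3-k$ edges belong to all the trees and carry the same matrix
in each.
\end{definition}

Two lower bounds help to interpret this number. First, the shared edges give
an agreement forest. So the trees of $P$ and $Q$ are at most $\ed(P,Q)$ tree
bisection and reconnection (TBR) moves apart \cite{AS}. Second, call the
transition matrix into a leaf from its neighbor the \emph{pendant matrix} of
that leaf. We regard it up to the order of its rows, and then it is
determined by the distribution (Lemma \ref{lem:unique}). The number
$\ed(\cP)$ is at least the number of leaves at which the members of $\cP$ do
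not all have the same pendant matrix.

A relation $\sum_{i=1}^m c_iP_i=0$ with nonzero real coefficients is
\emph{irreducible} if no nonempty proper subsum vanishes.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If regular
distributions $P_1,\dots,P_m$ on arbitrary binary trees satisfy an
irreducible relation, then
\begin{enumerate}
\item $\ed(P_i,P_j)\le Cm$ for all $i,j$, and
\item $\ed(P_1,\dots,P_m)\le Cm\log m$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:marginals}
A nonzero linear combination of $m$ regular distributions has a nonzero
marginal on some set of at most $18m$ leaves.
\end{theorem}

\begin{corollary}\label{cor:local}
Suppose that two regular mixtures, each with at most $r$ classes, have the
same marginal on every set of at most $36r$ leaves. Then they give the same
distribution, and for every class $P$ of one there is a class $P'$ of the
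other with $\ed(P,P')\le 2Cr$. In particular, the trees of $P$ and $P'$ are
at most $2Cr$ TBR moves apart.
\end{corollary}

\begin{corollary}\label{cor:criterion}
Let $P_1,\dots,P_r$ be distinct regular distributions. Suppose that every
subset $\cB$ of them with $b\ge 2$ members satisfies at least one of the
following:
\begin{enumerate}
\item $\ed(P,Q)>2Cb$ for some $P,Q\in\cB$,
\item $\ed(\cB)>2Cb\log(2b)$.
\end{enumerate}
Then, for all positive weights $\pi_i$, the distribution $\sum\pi_iP_i$
determines its classes and weights among all regular mixtures with at most
$r$ classes.
\end{corollary}

Each class in turn determines its tree, and its numerical parameters up to
label swapping and the choice of root \cite{Chang}.

\begin{exmp}
The criterion holds in each of the following cases.
\begin{enumerate}
\item Any two classes have different pendant matrices at every leaf, and
$n>2Cr$.
\item For $i\ne j$, the pendant matrices of $P_i$ and $P_j$ differ at more
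than $4C|i-j|$ leaves.
\item There are disjoint sets of more than $2C\log(2r)$ leaves, one for each
class, at which the pendant matrices of that class differ from those of all
the others.
\end{enumerate}
So the classes need not be far apart. In (2) consecutive classes may differ
on a bounded number of edges, and in (3) all classes may be within
$O(\log r)$ edges of one process.
\end{exmp}

\begin{prop}\label{prop:sharp}
Let $r\ge3$. Under the Jukes-Cantor model:
\begin{enumerate}
\item there are two regular $r$-class mixtures with the same distribution
such that $\ed(P,P')\ge 2r-2$ for every class $P$ of the first and every
class $P'$ of the second;
\item there are two regular $r$-class mixtures with different distributions
and the same marginals on all sets of $2r-2$ leaves.
\end{enumerate}
\end{prop}

Thus Theorem \ref{thm:main}(1) and Theorem \ref{thm:marginals} have optimal
order. We do not know whether the logarithm in Theorem \ref{thm:main}(2) is
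needed. The value of $C$ given by our proof is far too large for numerical
use, and we have not tried to reduce it.

\section{Flattenings and Cuts in Trees}\label{sec:cuts}

In this section we collect the facts about one regular distribution that we
need. For $Y\subseteq X$ let $V_Y=\bigotimes_{x\in Y}\rr^\kappa$, with
$V_\emptyset=\rr$. A \emph{functional on $W$} is an element of $V_W^*$. If
$W\subseteq Y$, it contracts a tensor $R\in V_Y$ to a tensor
$f(R)\in V_{Y\setminus W}$. We say that $f$ \emph{kills} $R$ if $f(R)=0$.
The \emph{support} of $R$ on $W$ is
\[
U_R(W)=\{g(R): g\in V_{Y\setminus W}^*\}\subseteq V_W,
\]
the column space of $\Flat_{W|Y\setminus W}(R)$. We use the following facts
without comment.
\begin{itemize}
\item A functional on $W$ kills $R$ if and only if it vanishes on $U_R(W)$.
\item If $\cK$ is a partition of $W$, then
$U_R(W)\subseteq \cL_R(\cK):=\bigotimes_{K\in\cK}U_R(K)$.
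\item If $U_R(W)\subseteq U_{R'}(W)$, then the same inclusion holds on all
subsets of $W$.
\end{itemize}

Let $P$ be regular with tree $T$. For a set $S$ of vertices, let
$\partial S$ be the number of edges with exactly one end in $S$. Put
\[
\ell_P(W)=\min\{\partial S: S\cap X=W\},
\]
and call a minimizing $S$ \emph{optimal} for $W$. The function
$\ell=\ell_P$ is subadditive, and $\ell(W)=\ell(X\setminus W)$. It vanishes
only at $\emptyset$ and $X$. A set with $\ell(W)=1$ is one side of a split
of $T$, and we call it a \emph{clade}.

\begin{theorem}[{\cite[Theorem 1]{SFB}; see also \cite{CF}}]\label{thm:rank}
For every regular distribution $P$ and every $W\subseteq X$, we have
$\dim U_P(W)=\kappa^{\ell_P(W)}$.
\end{theorem}

In particular $P$ determines $T$. This formula is the only property of
regular distributions used before Section \ref{sec:edges}.

A \emph{packing} is a collection $\cK$ of pairwise disjoint subsets of $X$.
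Its \emph{cost} is $|\cK|_P=\sum_{K\in\cK}\ell_P(K)$. We write
$\cK\wedge\cK'$ for the packing of nonempty sets $K\cap K'$ with $K\in\cK$
and $K'\in\cK'$.

\begin{lemma}\label{lem:refine}
For any two packings, $|\cK\wedge\cK'|_P\le|\cK|_P+|\cK'|_P$.
\end{lemma}

\begin{proof}
For each $K$ choose an optimal set $S_K$ of least size. The inequality
$\partial(S\setminus S')+\partial(S'\setminus S)\le\partial S+\partial S'$
shows that disjoint leaf sets receive disjoint vertex sets. Hence the sets
$S_K\cap S_{K'}$, for $K\in\cK$ and $K'\in\cK'$, are pairwise disjoint. A
directed edge that leaves $S_K\cap S_{K'}$ also leaves $S_K$ or $S_{K'}$,
and its tail determines $K$ and $K'$. So
$\sum\partial(S_K\cap S_{K'})\le\sum\partial S_K+\sum\partial S_{K'}$.
\end{proof}

\begin{definition}
A set $W\subseteq X$ is \emph{safe} for a packing $\cK$, with respect to
$P$, if
\[
\ell_P(K\setminus W)=\ell_P(K)+\ell_P(K\cap W)\qquad\text{for all }K\in\cK.
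\]
\end{definition}

The left side never exceeds the right side, by subadditivity and symmetry.
The next two lemmas adapt ideas from quantum information. The first rests on
the monogamy inequality for minimum cuts \cite{HHM,Bao}, whose proof we
recall. The second is a form of erasure correction, as in \cite{PYHP}.

\begin{lemma}\label{lem:unsafe}
Among any pairwise disjoint subsets of $X$, at most $2|\cK|_P$ are not safe
for $\cK$.
\end{lemma}

\begin{proof}
Fix $K\in\cK$ and put $A=X\setminus K$. For $B\subseteq K$ let
\[
I(B)=\ell(A)+\ell(B)-\ell(A\cup B).
\]
This is an integer between $0$ and $2\ell(K)$, and the condition for safety
at $K$ is $I(K\cap W)=0$. So it suffices to show that
$I(B\cup B')\ge I(B)+I(B')$ for disjoint $B,B'\subseteq K$. This says
\[
\ell(A)+\ell(B)+\ell(B')+\ell(A\cup B\cup B')
\le \ell(A\cup B)+\ell(A\cup B')+\ell(B\cup B').
\]
Take optimal sets for the three terms on the right, and label each vertex by
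its membership vector in $\{0,1\}^3$. The leaves in $A$, $B$, $B'$, and the
rest of $X$ have labels $110$, $101$, $011$, and $000$. So the left side is
at most the total boundary of the four vertex sets with these labels. An
edge whose labels differ in $j$ positions contributes $j$ to the right side
and at most $\min(j,2)$ to this total.
\end{proof}

\begin{lemma}\label{lem:push}
Let $\cK$ be a partition of $Y\subseteq X$, let $W$ be safe for $\cK$, and
put $B=\bigotimes_{K\in\cK}U_P(K\cap W)$.
\begin{enumerate}
\item For every functional $f$ on $Y$ and every $b\in B$, there is a
functional $f'$ on $Y\setminus W$ such that $f'(u)=f(u)\,b$ for all
$u\in\cL_P(\cK)$.
\item Every nonzero $u\in\cL_P(\cK)$ satisfies
$U_u(Y\cap W)=B=U_P(Y\cap W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By bilinearity we may take $f$ and $b$ to be products over the blocks,
so it suffices to treat one block $K$. Safety and Theorem \ref{thm:rank}
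give
\[
U_P\bigl((K\cap W)\cup(X\setminus K)\bigr)=U_P(K\cap W)\otimes U_P(X\setminus K),
\]
because the left side is a subspace of the right side of the same dimension.
Write $P=\sum u_\alpha\otimes v_\alpha$, using bases of $U_P(K)$ and
$U_P(X\setminus K)$. Then $b\otimes\sum f(u_\alpha)v_\alpha$ equals
$f'(P)=\sum f'(u_\alpha)\otimes v_\alpha$ for some functional $f'$ on
$K\setminus W$. Now compare the coefficients of the $v_\alpha$.

(2) The inclusion $U_u(Y\cap W)\subseteq B$ is clear. The reverse follows
from (1), using an $f$ with $f(u)=1$. Taking $u$ to be a nonzero element of
$U_P(Y)$ gives $B\subseteq U_P(Y\cap W)\subseteq B$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $Y\subseteq X$. Suppose that certain subsets of $Y$, including
$\emptyset$ and all singletons, are called good. Then for some $\nu\ge0$
there is a partition $\cK$ of $Y$ into good sets
$K_0,K_1,K_1',\dots,K_\nu,K_\nu'$, with $K_0$ possibly empty, such that no
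union $K_a\cup K_a'$ is good and $|\cK|_P\le 6\nu+\ell_P(Y)$.
\end{lemma}

\begin{proof}
Root $T$ by subdividing an edge. We assign a good set $S(v)$ to each vertex,
working up from the leaves. At a leaf $x$ put $S(x)=\{x\}\cap Y$. Let $v$
have children $v'$ and $v''$. If $S(v')\cup S(v'')$ is good, let $S(v)$ be
this union. Otherwise record $S(v'),S(v'')$ as a pair $K_a,K_a'$, put
$S(v)=\emptyset$, and delete the edges at $v$. Let $K_0$ be the set assigned
to the root.

At most $3\nu$ edges are deleted, so the resulting components partition $X$
with cost at most $6\nu$. Our sets are the intersections of these components
with $Y$. Apply Lemma \ref{lem:refine} with the packing $\{Y\}$.
\end{proof}

\section{A Distance Between Tree Distributions}\label{sec:distance}

We now define a substitute for the edit number that refers only to
flattenings.

\begin{definition}
Let $\cP$ be a finite nonempty set of regular distributions. A set
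$K\subseteq X$ is \emph{common} for $\cP$ if $U_P(K)$ is the same for all
$P\in\cP$. For $Y\subseteq X$, let $w_Y(\cP)$ be the least cost of a
partition of $Y$ into common sets. We write $d_Y(P,Q)=w_Y(\{P,Q\})$, and we
omit the subscript when $Y=X$.
\end{definition}

By Theorem \ref{thm:rank}, singletons are common, and the cost of a common
set is the same for all $P\in\cP$. Subsets of common sets are common. Also,
$w_Y$ does not increase when we pass to a subset of $\cP$.

\begin{lemma}\label{lem:distance}
The following statements hold.
\begin{enumerate}
\item If $\cP\cap\cP'\ne\emptyset$, then
$w_Y(\cP\cup\cP')\le w_Y(\cP)+w_Y(\cP')$. In particular, $d$ is a metric.
\item $\ell_P(Y)\le d_Y(P,Q)$, and $d_{Y\cup Y'}\le d_Y+d_{Y'}$ for disjoint
$Y,Y'$.
\item $\sum_{K\in\cK}d_K(P,Q)\le d(P,Q)+|\cK|_P$ for every packing $\cK$.
\item Among any pairwise disjoint sets, at most $2w(\cP)$ are not common for
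$\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply Lemma \ref{lem:refine} in the tree of a shared member. Note
that $d(P,Q)=0$ means that $X$ is common, that is, $P=Q$. Part (2) is
immediate. Part (3) is Lemma \ref{lem:refine} applied to $\cK$ and a
partition attaining $d(P,Q)$. For (4), let $\cK$ attain $w(\cP)$ and fix
$P\in\cP$. All members of $\cP$ lie in $\cL_P(\cK)$, so every set that is
safe for $\cK$ is common by Lemma \ref{lem:push}(2). Now use Lemma
\ref{lem:unsafe}.
\end{proof}

\begin{lemma}\label{lem:meet}
If $\cK,\cK'$ are partitions of $Y$ and $\cL_P(\cK)\cap\cL_Q(\cK')\ne0$,
then $d_Y(P,Q)\le 13(|\cK|_P+|\cK'|_Q)$.
\end{lemma}

\begin{proof}
Put $k=|\cK|_P+|\cK'|_Q$. Apply Lemma \ref{lem:push}(2) to a nonzero element
of the intersection. It shows that a subset of $Y$ is common if it is safe
both for $\cK$ with respect to $P$ and for $\cK'$ with respect to $Q$. Now
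apply Lemma \ref{lem:greedy} with the common sets as the good sets. Lemma
\ref{lem:unsafe} gives $\nu\le2k$, so $d_Y(P,Q)\le12k+\ell_P(Y)\le13k$.
\end{proof}

\begin{lemma}\label{lem:windows}
Let $Q\in\cP$. There are at least $w(\cP)/144$ pairwise disjoint sets $W$
such that $U_P(W)\not\subseteq U_Q(W)$ for some $P\in\cP$, and
$d_W(P,Q)\le312$ for all $P\in\cP$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:greedy} in the tree of $Q$ with $Y=X$, calling $K$ good
if $U_P(K)\subseteq U_Q(K)$ for all $P\in\cP$. We get $\nu$ pairs and a
partition $\cK$ with $|\cK|_Q\le6\nu$ and $\cP\subseteq\cL_Q(\cK)$. Sets
that are safe for $\cK$ are common. So at most $12\nu$ of any pairwise
disjoint sets fail to be common, and a second use of Lemma \ref{lem:greedy}
gives $w(\cP)\le72\nu$.

At least $\nu/2$ of the pairs satisfy $\ell_Q(K_a)+\ell_Q(K_a')\le12$. For a
good set $K$, Lemma \ref{lem:meet} with $\cK=\cK'=\{K\}$ gives
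$d_K(P,Q)\le26\,\ell_Q(K)$. So the unions of these pairs have the required
properties.
\end{proof}

\section{The Leading Term of a Linear Combination}\label{sec:leading}

A functional may kill a linear combination $R$ without killing any of its
terms. The goal of this section is to control this cancellation. We find one
term $P$ such that a functional on a safe set can kill $R$ only if it kills
$P$.

We will remove terms one at a time, using functionals that vanish on their
supports. Such functionals are familiar from parent Hamiltonians of matrix
product states \cite{FNW}. Each removal disturbs the remaining terms. To
spread the disturbance evenly, we use the barrier argument of Batson,
Spielman, and Srivastava \cite{BSS}.

\begin{lemma}\label{lem:barrier}
Let $c>0$. Suppose that in each round we are offered a finite nonempty list
of vectors in $\rr_{\ge0}^p$ whose average is at most $c$ in every
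coordinate. The list may depend on our earlier choices. Then we can choose
one vector in each round so that, for every $t$, the sum of the first $t$
choices is less than $2c(p+t)$ in every coordinate.
\end{lemma}

\begin{proof}
Let $D$ be the sum after $t$ rounds and put $s_k=2c(p+t)-D_k$. We maintain
the conditions $s_k>0$ and $\sum_k1/s_k\le1/(2c)$, which hold for $t=0$. Put
$z_k=s_k+2c$ and
\[
\Gamma=\sum_k\Bigl(\frac1{s_k}-\frac1{z_k}\Bigr)\ge2c\sum_k\frac1{z_k^2}.
\]
For an offered vector $x$, let $\theta=\sum_kx_k/z_k$ and
$\theta'=\Gamma^{-1}\sum_kx_k/z_k^2$. Both have average at most $1/2$, so we
can choose $x$ with $\theta+\theta'\le1$. Then $\theta<1$, because
$\theta'=0$ forces $x=0$. The new values $z_k-x_k$ are therefore positive,
and
\[
\sum_k\Bigl(\frac1{z_k-x_k}-\frac1{z_k}\Bigr)
\le\frac1{1-\theta}\sum_k\frac{x_k}{z_k^2}\le\Gamma.
\]
So the sum of reciprocals does not increase.
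\end{proof}

\begin{prop}\label{prop:leading}
Let $A=G_1\cup\dots\cup G_p$ be a set of regular distributions, where
$p\le h$ and $w(G_j)\le h$ for all $j$. Let $R$ be a nonzero tensor in the
span of $A$. Then there are $P\in A$ and a partition $\cK$ of $X$ with
$|\cK|_P\le12800h$ such that $U_P(O)\subseteq U_R(O)$ for every set $O$ that
is safe for $\cK$ with respect to $P$.
\end{prop}

\begin{proof}
Choose $P_j\in G_j$ and put $H=1600h$. We proceed in rounds. At each stage
we have a set $Y\subseteq X$, a functional $g$ on $X\setminus Y$ with
$R'=g(R)\ne0$, and a set of \emph{live} indices. The functional $g$ kills
all members of $G_j$ whenever $j$ is not live. So some index is always live.
Initially $Y=X$, $R'=R$, and all indices are live.

Each round removes one live index $j$, and removes two disjoint sets $K,K'$
from $Y$. It adds
\[
x_k=d_K(P_j,P_k)+d_{K'}(P_j,P_k)
\]
to a \emph{load} $D_k$, initially zero, for each live $k$. We put $x_k=0$
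for the other indices. The choices will be made by Lemma \ref{lem:barrier}
with $c=400$. There are at most $p$ rounds, so all loads stay below $H$. By
Lemma \ref{lem:distance}(1) and (2), live indices $j,k$ then satisfy
\[
\ell_{P_k}(Y)\le H\qquad\text{and}\qquad d_{X\setminus Y}(P_j,P_k)\le2H.
\]

\emph{One round.} For each live $j$, apply Lemma \ref{lem:greedy} to $Y$ in
the tree of $P_j$, calling $K$ good if $U_{R'}(K)\subseteq U_{P_j}(K)$. This
gives $\nu_j$ pairs and a partition $\cK_j$ of $Y$ with
\[
R'\in\cL_{P_j}(\cK_j),\qquad|\cK_j|_{P_j}\le6\nu_j+H.
\]
Choose a live $j$ for which $\nu=\nu_j$ is largest. If $\nu\le H$, stop.
Otherwise all these costs are at most $7\nu$. For every live $k$, Lemma
\ref{lem:meet} gives
\[
d(P_j,P_k)\le d_Y(P_j,P_k)+2H\le13\cdot14\nu+2\nu=184\nu.
\]
By Lemma \ref{lem:distance}(3), the sum of $x_k$ over the $\nu$ pairs of
$\cK_j$ is at most $191\nu$. Discard the pairs whose union is not common for
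$G_j$. By Lemma \ref{lem:distance}(4) there are at most $2h\le\nu/2$ of
these. So the average of $x_k$ over the remaining pairs is at most $400$,
and Lemma \ref{lem:barrier} selects a pair $K,K'$.

The set $W=K\cup K'$ is not good. Hence some functional $f$ on $W$ kills
$P_j$ but not $R'$. It kills all of $G_j$, since $W$ is common for $G_j$.
Replace $Y$ by $Y\setminus W$ and $g$ by $g\otimes f$, and remove $j$ from
the live indices.

\emph{The conclusion.} Suppose that we stop after $t$ rounds, having used
functionals $f_1,\dots,f_t$ on $W_1,\dots,W_t$. Put $R_0=R$ and
$R_i=f_i(R_{i-1})$. Let $k$ be a live index and put $P=P_k$.

If round $i$ used $j,K,K'$, let $\cW_i$ be the partition of $W_i$ that
combines partitions attaining $d_K(P_j,P)$ and $d_{K'}(P_j,P)$. Since $K$
and $K'$ were good,
\[
U_{R_{i-1}}(W_i)\subseteq U_{P_j}(K)\otimes U_{P_j}(K')\subseteq\cL_P(\cW_i).
\]
Put $W_{t+1}=Y$ and $\cW_{t+1}=\cK_k$, so that $R_t\in\cL_P(\cW_{t+1})$.
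Choose a functional $f_{t+1}$ on $Y$ with $f_{t+1}(R_t)=1$. The partition
$\cK=\bigcup_i\cW_i$ of $X$ has cost at most $D_k+7H\le12800h$.

Let $O$ be safe for $\cK$, and let
$b_i\in\bigotimes_{K\in\cW_i}U_P(K\cap O)$ be arbitrary. Lemma
\ref{lem:push}(1) gives functionals $f_i'$ on $W_i\setminus O$ with
$f_i'(R_{i-1})=b_i\otimes f_i(R_{i-1})$. Applying them in turn contracts $R$
to $b_1\otimes\dots\otimes b_{t+1}$. So $U_R(O)$ contains all such products,
and their span contains $U_P(O)$.
\end{proof}

\section{A General Theorem on Linear Relations}\label{sec:general}

In this section we prove Theorem \ref{thm:main} with $w$ in place of $\ed$.
If the bounds fail, we will find a well isolated part $A$ of the relation.
We then construct a functional that kills every term outside $A$ and does
not kill the leading term of $A$.

\subsection{Combining tests}

The leaf sets on which two distributions can be told apart may be large. So
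the sets used for different terms cannot always be chosen disjoint. Lemma
\ref{lem:push} allows them to overlap. In this subsection, safety is with
respect to a fixed regular distribution $P$.

\begin{definition}
A \emph{test} is a triple $(W,\cW,f)$, where $\cW$ is a partition of
$W\subseteq X$ with $|\cW|_P\le312$, and $f$ is a functional on $W$ with
$f(P)\ne0$. It \emph{rejects} a tensor $Q\in V_X$ if
$U_Q(W)\subseteq\cL_P(\cW)$ and $f(Q)=0$.

Given a partition $\cK_0$ of $X$ and tests $(W_l,\cW_l,f_l)$ for
$l=1,\dots,L$, put
\[
\cK_l=\cK_{l-1}\wedge\bigl(\cW_l\cup\{X\setminus W_l\}\bigr).
\]
The sequence of tests is \emph{admissible} if each $W_l$ is safe for
$\cK_{l-1}$.
\end{definition}

\begin{lemma}\label{lem:combine}
For an admissible sequence of tests, the set $W_1\cup\dots\cup W_L$ is safe
for $\cK_0$. There is a functional on this set that does not kill $P$ and
that kills every tensor rejected by at least one of the tests.
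\end{lemma}

\begin{proof}
We use induction on $L$, the case $L=0$ being trivial. Write $(W,\cW,f)$ for
the first test and $O=W_2\cup\dots\cup W_L$. By induction, $O$ is safe for
$\cK_1$, and there is a functional $g$ on $O$ with the required properties
for the later tests.

For $K\in\cK_0$, the set $K\setminus W$ is empty or a block of $\cK_1$. Hence
\begin{align*}
\ell\bigl(K\setminus(W\cup O)\bigr)
&=\ell(K\setminus W)+\ell\bigl((K\setminus W)\cap O\bigr)\\
&=\ell(K)+\ell(K\cap W)+\ell\bigl((K\setminus W)\cap O\bigr)\\
&\ge\ell(K)+\ell\bigl(K\cap(W\cup O)\bigr).
\end{align*}
So $W\cup O$ is safe for $\cK_0$.

Let $\cK'$ consist of the blocks of $\cK_1$ inside $W$, and $\cK''$ of the
other blocks. Let $B'$ and $B''$ be the tensor products of the spaces
$U_P(K\cap O)$ over $\cK'$ and over $\cK''$. The tensor $f(P)$ is a nonzero
element of $\cL_P(\cK'')$, so its support on $O\setminus W$ is $B''$ by
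Lemma \ref{lem:push}(2). Since $g$ does not vanish on
$U_P(O)\subseteq B'\otimes B''$, there is $b\in B'$ with
$g(b\otimes f(P))\ne0$.

Lemma \ref{lem:push}(1) gives a functional $f'$ on $W\setminus O$ such that
$f'(u)=f(u)b$ on $\cL_P(\cK')$. This space contains $\cL_P(\cW)$. So
$f'(P)=b\otimes f(P)$, and $f'$ kills every tensor rejected by the first
test. The functional $g\otimes f'$ has the required properties.
\end{proof}

Put $C_1=4\cdot10^6$.

\begin{lemma}\label{lem:extend}
Suppose that $|\cK_0|_P\le12800h$. Let $G$ be a set of regular distributions
with a member $Q$ such that $d(P,Q)\ge C_1(h+l+w(G))$. Then any admissible
sequence of $l-1$ tests can be extended admissibly by a test that rejects
every member of $G$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:refine} gives $|\cK_{l-1}|_P\le12800h+624(l-1)$. Lemma
\ref{lem:windows} gives at least
\[
d(P,Q)/144>2|\cK_{l-1}|_P+2w(G)
\]
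disjoint sets $W$ with $U_P(W)\not\subseteq U_Q(W)$ and $d_W(P,Q)\le312$. By
Lemmas \ref{lem:unsafe} and \ref{lem:distance}(4), one of them is safe for
$\cK_{l-1}$ and common for $G$. Let $\cW$ attain $d_W(P,Q)$, and let $f$ be
a functional on $W$ that kills $Q$ but not $P$.
\end{proof}

\subsection{Finding an isolated cluster}

Put $\lambda=36C_1$. The next lemma uses only Lemma \ref{lem:distance}(1).

\begin{lemma}\label{lem:cluster}
Let $\cB$ be a set of at most $s$ regular distributions, let $P_0\in\cB$,
and let $\rho>65\lambda^2s$. Then there are a nonempty set $A\subseteq\cB$
and a number $h\le3\rho/\lambda$ with the following properties.
\begin{enumerate}
\item $d(P_0,P)\le\rho$ for all $P\in A$.
\item $A$ is a union of at most $h$ sets $G$ with $w(G)\le h$.
\item For each $P\in A$, the set $\cB\setminus A$ can be partitioned into
nonempty sets $G_1,\dots,G_L$ so that $d(P,Q)\ge2C_1(h+l+w(G_l))$ for all
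$l$ and all $Q\in G_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{scale} is one of the numbers $1,2,4,\dots$.

\emph{Cells.} Take a minimum spanning tree of the metric space $(\cB,d)$.
For a scale $t$, keep only its edges of length less than $\lambda t$, and
call the resulting components \emph{$t$-components}. Two points at distance
less than $\lambda t$ lie in the same $t$-component.

A $t$-component of total edge length $\Lambda$ is traversed by a closed walk
of length $2\Lambda$. Group its points according to the interval
$[jt,(j+1)t)$ in which the walk first visits them. We call these groups
\emph{cells of scale $t$}. Each cell $G$ has $w(G)\le t$, by Lemma
\ref{lem:distance}(1). If $2\Lambda<t$, there is one cell. Otherwise there
are at most $4\Lambda/t$ cells, and we call them \emph{crowded}.

A tree edge of length $\sigma$ contributes $4\sigma/t$ to this bound at each
scale $t>\sigma/\lambda$, which is at most $8\lambda$ in total. So there are
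at most $8\lambda s$ crowded cells over all scales together.

Put $\psi(P)=d(P_0,P)$. Give each crowded cell $G$, of scale $t_G$, a
\emph{mark} $z_G=\psi(P)$ for some $P\in G$. For $x\in\rr$ define
\[
\Theta(x)=\sum_{G:\ |x-z_G|\le2\lambda t_G}\frac1{t_G},
\]
where the sum is over crowded cells. Then $\int\Theta\le32\lambda^2s$.

\emph{Gaps.} The values of $\psi$ cut $(0,\rho)$ into at most $s$ open
intervals, which we call \emph{gaps}. A gap has \emph{order} $t$ if its
length lies in $[\lambda t,2\lambda t)$ for the scale $t$. It is
\emph{clear} if it contains a point where $\Theta\le1$. The gaps shorter
than $\lambda$ have total length at most $\lambda s$. The gaps that are not
clear have total length at most $32\lambda^2s$. So the clear gaps that have
an order have total length greater than $32\lambda^2s$.

For each scale $t$, choose a point with $\Theta\le1$ in each clear gap of
order $t$. List these points as $x_1<x_2<\cdots$, put $x_0=-\infty$, and
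call the intervals $(x_{j-1},x_j)$ \emph{$t$-slabs}. The \emph{weight} of a
$t$-slab is the sum of $1/t_G$ over the crowded cells with $t_G\ge t$ whose
marks lie in it.

Suppose that every slab had weight greater than $1$. Then there would be at
most $\sum_{t_G\ge t}1/t_G$ clear gaps of order $t$. Their total length over
all $t$ would be at most
\[
\sum_t2\lambda t\sum_{G:\ t_G\ge t}\frac1{t_G}\le4\lambda\cdot8\lambda s,
\]
a contradiction. So for some $t$ there is a $t$-slab $(x_{j-1},x_j)$ of
weight at most $1$.

\emph{The cluster.} This slab contains a value of $\psi$, namely the left
end of the gap containing $x_j$. Let $A$ be the $t$-component of a point
with that value, and put $h=3t$. Then $h\le3\rho/\lambda$. An edge of length
less than $\lambda t$ cannot cross a gap of order $t$. So $\psi(A)$ lies in
the slab, which proves (1).

Let $u\ge t$ be a scale. We claim that at most $3u$ crowded cells of scale
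$u$ contain a point at distance less than $\lambda u$ from $A$. The mark of
such a cell is within $\lambda u+u\le2\lambda u$ of a point of the slab. So
it lies in the slab, or within $2\lambda u$ of $x_{j-1}$, or within
$2\lambda u$ of $x_j$. Each alternative holds for at most $u$ cells, by the
bounds on the weight and on $\Theta$. This proves the claim. The case $u=t$
gives (2), since $A$ is a single cell or a union of crowded cells.

Fix $P\in A$. Every $Q\in\cB\setminus A$ has $d(P,Q)\ge\lambda t$. So
\[
\lambda u/2\le d(P,Q)<\lambda u
\]
for exactly one scale $u\ge2t$. The points $P$ and $Q$ lie in one
$u$-component, of total length at least $\lambda u/2$, so its cells are
crowded. By the claim, the points $Q$ with a given $u$ split into at most
$3u$ sets $G$ with $w(G)\le u$. List all these sets in order of increasing
$u$. A set $G_l$ belonging to $u$ has $l\le6u$, so
\[
h+l+w(G_l)\le9u\le18\,d(P,Q)/\lambda\qquad(Q\in G_l).
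\]
This is (3).
\end{proof}

\subsection{The bounds}

\begin{theorem}\label{thm:general}
Let $\cP$ be a set of $m$ distinct regular distributions that satisfy an
irreducible relation $\sum_{P\in\cP}c_PP=0$. Then
\begin{enumerate}
\item $d(P,Q)\le66\lambda^2m$ for all $P,Q\in\cP$, and
\item $w(\cP)\le3\cdot10^5\lambda^2m(\log m+2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the following observation. Let $A$ be a nonempty proper
subset of $\cP$ that satisfies Lemma \ref{lem:cluster}(2). The subsum $R$
over $A$ is nonzero, so Proposition \ref{prop:leading} gives a leading term
$P\in A$ and a partition $\cK_0$. Then:
\begin{quote}
$(*)$ No admissible sequence of tests for $P$ and $\cK_0$ rejects all
members of $\cP\setminus A$.
\end{quote}
Indeed, Lemma \ref{lem:combine} would give a functional on a safe set $O$
that kills $\cP\setminus A$ but not $P$. By the relation it would kill $R$.
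This contradicts $U_P(O)\subseteq U_R(O)$.

(1) Put $\rho=66\lambda^2m$, and suppose that some member of $\cP$ is at
distance greater than $\rho$ from $P_0\in\cP$. Apply Lemma \ref{lem:cluster}
with $\cB=\cP$. The set $A$ is then a proper subset. By Lemma
\ref{lem:extend} we can reject $G_1,\dots,G_L$ in turn, contradicting $(*)$.

(2) Fix $Q\in\cP$, and take the $N\ge w(\cP)/144$ sets of Lemma
\ref{lem:windows}. Say that $P$ \emph{deviates} at one of these sets $W$ if
$U_P(W)\not\subseteq U_Q(W)$. Each $W$ has at least one deviator. For
$P_0\in\cP$ and an integer $s\ge1$, consider the sets at which $P_0$
deviates and which have at most $s$ deviators. Let $q$ be their number. We
claim that
\[
q\le1040\lambda^2s.
\]

Suppose not, and put $\cB=\{P\in\cP:d(P_0,P)\le q/4\}$. By Lemma
\ref{lem:distance}(4), each member of $\cB$ deviates at no fewer than $q/2$
of our $q$ sets. Double counting gives $\#\cB\le2s$. Also $Q\notin\cB$,
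since $Q$ never deviates. Apply Lemma \ref{lem:cluster} to $\cB$ with
$\rho=q/8>130\lambda^2s$. We obtain a proper subset $A$ of $\cP$ and a
number $h\le\rho/(12C_1)$. Take $P$ and $\cK_0$ as in $(*)$. We build an
admissible sequence in three steps.

First, $2|\cK_0|_P\le25600h<q/2$. So by Lemma \ref{lem:unsafe}, one of our
$q$ sets $W$ is safe for $\cK_0$ and has $P$ as a deviator. Let $\cW$ attain
$d_W(P,Q)\le312$, and let $f$ be a functional on $W$ that kills $Q$ but not
$P$. This one test rejects every member of $\cP$ that does not deviate at
$W$.

Second, use Lemma \ref{lem:extend} to reject the sets $G_1,\dots,G_L$ that
partition $\cB\setminus A$. The factor $2$ in Lemma \ref{lem:cluster}(3)
allows for the shift of the index by one. We have now used at most $2s$
tests.

Third, at most $s$ deviators at $W$ lie outside $\cB$. Each is at distance
greater than $q/4-\rho=\rho\ge C_1(h+3s)$ from $P$. So Lemma
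\ref{lem:extend} rejects them one at a time. This contradicts $(*)$ and
proves the claim.

Finally, let each of the $N$ sets divide one unit equally among its
deviators. From the sets with more than $s/2$ and at most $s$ deviators, a
given $P_0$ receives at most $2080\lambda^2$. Summing over
$s=1,2,4,\dots,2^{\lceil\log m\rceil}$ and over $P_0$ gives
$N\le2080\lambda^2m(\log m+2)$.
\end{proof}

\section{From Flattenings to Edge Parameters}\label{sec:edges}

It remains to show that a cheap partition into common sets forces the trees
and matrices to agree. A \emph{gauge change} of a weighted tree is a
composition of the following operations:
\begin{itemize}
\item permuting the states at an internal vertex;
\item multiplying the three matrices $M_{vu}$ at an internal vertex $v$ on
the left by diagonal matrices whose product is the identity;
\item multiplying one edge matrix by a nonzero scalar.
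\end{itemize}
These preserve the tensor up to a scalar. The next lemma is a version of
Chang's theorem \cite{Chang} in which one side has arbitrary real matrices.

\begin{lemma}\label{lem:unique}
Let $(T,M)$ and $(T',M')$ be weighted trees on the same set of at least
three leaves, with $(T,M)$ regular. If their tensors are nonzero multiples
of each other, then $T=T'$, and $M'$ is obtained from $M$ by a gauge change.
\end{lemma}

\begin{proof}
Rescale so that the tensors are equal. The flattening along a split of $T'$
has rank at most $\kappa$. By Theorem \ref{thm:rank} this is a split of $T$,
so $T=T'$.

For an internal vertex $v$ with a neighbor $u$, let $H_{vu}$ be the matrix
whose rows are the tensors of the branch through $u$, given the state at
$v$. Define $H'_{vu}$ in the same way from $M'$. Both have rank $\kappa$, by
Theorem \ref{thm:rank}. Kruskal's theorem \cite{Kruskal} implies that a sum
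of $\kappa$ rank one $3$-tensors, with linearly independent factors in each
mode, has no other such decomposition. So a gauge change at $v$ makes
$H_{vu}=H'_{vu}$ for its three neighbors $u$. It does not affect the
matrices $H$ at other vertices, so we may do this at every $v$.

If $u$ is a leaf, then $M_{vu}=H_{vu}$. Otherwise $H_{vu}=M_{vu}H^*$, where
$H^*$ is the rowwise tensor product of the other two matrices $H$ at $u$,
and $H^*$ has rank $\kappa$. In both cases $M_{vu}=M'_{vu}$.
\end{proof}

Let $G\subseteq X$ with $\#G\ge3$. The vertices of the restricted tree
$T|_G$ are the leaves in $G$ and the vertices of $T$ whose three branches
all meet $G$. Its edges are paths in $T$. Call an edge \emph{plain} if it is
a single edge of $T$. We need three facts.

\begin{enumerate}
\item[(R1)] If $\ell(G)\le2$, then $T|_G$ has at most $\ell(G)$ edges that
are not plain.
\item[(R2)] If $\ell(G)\le2$ and $G'$ is disjoint from $G$, then $T|_G$ and
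$T|_{G'}$ share no vertex.
\item[(R3)] Partition $X\setminus G$ into clades, and contract the tensor of
$(T,M)$ with one functional on each clade. The result is the tensor of a
weighting of $T|_G$ that agrees with $M$ on plain edges. If $(T,M)$ is
regular and we take the marginal on $G$, this weighting is regular.
\end{enumerate}

For (R1), let $S$ be optimal for $G$. It contains every vertex of $T|_G$,
since otherwise $\partial S\ge3$. An edge that is not plain, together with
the branches hanging from it, must then contain a boundary edge of $S$.
These subtrees are edge-disjoint. For (R2), each branch at a shared vertex
would meet both $G$ and $G'$, which forces $\ell(G)\ge3$. For (R3), each of
the clades lies in one hanging branch, and contracting a hanging branch
inserts a diagonal matrix into the path from which it hangs.

\begin{prop}\label{prop:edges}
Every finite nonempty set $\cP$ of regular distributions satisfies
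$\ed(\cP)\le275\,w(\cP)$.
\end{prop}

\begin{proof}
We may assume that $k=w(\cP)\ge1$. Fix a regular weighted tree $(T,M)$
representing some $Q\in\cP$. Let $(T',M')$ represent an arbitrary
$P\in\cP$. We will find a set of edges of $T$, independent of $P$, on which
the two weighted trees can be made to agree.

\emph{Cutting the tree.} Take a partition attaining $w(\cP)$. Some set $F$
of at most $k$ edges of $T$ separates its blocks from each other. Delete
from $T$ the ends of these edges, and the vertices of degree three in the
smallest subtree containing $F$. This deletes at most $3k$ vertices, of
which at most $k$ are leaves. There remain at most $9k$ components. Each has
at most two boundary edges, since a component with three would contain a
vertex of degree three in that subtree. The leaf set of each component lies
in one block, so it is common for $\cP$.

\emph{Clades.} Let $G$ be a common clade with $\#G\ge3$. The marginal of $P$
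on $G$ lies in $U_P(G)=U_Q(G)$, so it is a contraction of $Q$ over the clade
$X\setminus G$. By (R3) and Lemma \ref{lem:unique}, we have $T'|_G=T|_G$,
and a gauge change makes $M'$ agree with $M$ on the edges that are plain in
both. Each restricted tree has exactly one edge that is not plain. It
corresponds to the unique partition of $G$ into two clades. This partition
is the same for $P$ and $Q$, because $\ell_P=\ell_Q$ on subsets of $G$.

\emph{Chains.} Consider a component with two boundary edges. Let
$v_1,\dots,v_j$ be the path joining them inside the component, and let $Y_i$
be the clade hanging from $v_i$. Suppose that $j\ge7$, and put
\[
Y=Y_1\cup\dots\cup Y_j,\qquad G^+=Y_2\cup\dots\cup Y_{j-1},\qquad
G=Y_3\cup\dots\cup Y_{j-2}.
\]
The marginal of $P$ on $Y$ lies in $U_Q(Y)$. So it has the form
\[
\sum_{s,t\in[\kappa]}z_{st}\;a_s\otimes Q_{st}\otimes b_t,
\]
where $a_s$, $Q_{st}$, and $b_t$ are the tensors of $(T,M)$ on $Y_1$, $G^+$,
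and $Y_j$, given the states $s$ at $v_1$ and $t$ at $v_j$. The $a_s$ are
linearly independent by Theorem \ref{thm:rank}, and so are the $b_t$. Choose
$s,t$ with $z_{st}\ne0$. Suitable functionals on $Y_1$ and $Y_j$ then
contract the marginal to $Q_{st}$.

The tensor $Q_{st}$ comes from a regular weighting of $T|_{G^+}$ that agrees
with $M$ on plain edges. The sets $Y_1$ and $Y_j$ are common, so they are
clades of $T'$. By (R3), $Q_{st}$ also comes from a weighting of $T'|_{G^+}$
that agrees with $M'$ on plain edges. Lemma \ref{lem:unique} shows that
$T'|_{G^+}=T|_{G^+}$, and that a gauge change makes $M'$ agree with $M$ on
the edges that are plain in both.

In the tree $T'|_G=T|_G$, the clades $Y_2$ and $Y_{j-1}$ attach to two
distinct edges. By (R1), all its other edges are plain in both trees. They
are therefore among the edges on which $M'$ has been made to agree with $M$.

\emph{Assembly.} Partition $X$ as follows. Each deleted leaf forms a block,
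and so does the leaf set of each component with one boundary edge. A chain
with $j\le6$ gives the blocks $Y_1,\dots,Y_j$. A chain with $j\ge7$ gives
$Y_1,Y_2,G,Y_{j-1},Y_j$. There are at most $55k$ blocks, and each has
$\ell_P=\ell_Q\le2$.

For every block $G$ with $\#G\ge3$ we have shown that $T'|_G=T|_G$, with the
same plain edges. We have also found a gauge change that makes $M'$ equal to
$M$ on these edges. Only its operations at these edges and at the vertices
of $T'|_G$ matter. By (R2), different blocks use different vertices, both in
$T$ and in $T'$. So the identifications extend to one bijection of vertex
sets, and all the gauge changes can be applied to $(T',M')$ together. Since
$M$ and $M'$ are positive, we may replace all scaling factors by their
absolute values. The new weighting is then regular.

The edges on which we have agreement depend only on $T$ and the blocks.
There are at least $\sum_G(2\#G-5)\ge2n-275k$ of them.
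\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If all the $P_i$ are equal, there is nothing to prove. Otherwise, collecting
equal terms gives an irreducible relation among at most $m$ distinct
distributions. Apply Theorem \ref{thm:general} and Proposition
\ref{prop:edges}.
\end{proof}

\section{Marginals, Identifiability, and Lower Bounds}\label{sec:marginals}

The proof of Theorem \ref{thm:marginals} again removes one term at a time.
It follows the pattern of the hardness of representation argument of Shpilka
and Volkovich \cite{ShV} for sums of read-once polynomials.

\begin{proof}[Proof of Theorem \ref{thm:marginals}]
Let $R=\sum_{i=1}^mc_iP_i\ne0$. Take a minimal set of leaves on which $R$
has a nonzero marginal, and suppose that it has more than $18m$ elements.
Marginals of regular distributions are regular, so we may assume that this
set is $X$. Then summing over the state of any one leaf kills $R$.

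In a tree with at least four leaves, a \emph{cherry} is a pair of leaves
with a common neighbor. A \emph{triple} consists of three leaves, none in a
cherry, whose neighbors are consecutive vertices of a path.

Suppose that $O\subseteq X$ meets every cherry and every triple of a tree
with $c$ cherries. The leaves outside cherries are attached along at most
$2c-3$ paths. A path carrying $j$ leaves of $O$ carries at most $3j+2$
leaves in all. Since $c\le\#O$, we get
\[
n\le2c+3(\#O-c)+2(2c-3)<6\#O.
\]
As $n>18m$, we can therefore choose pairwise disjoint sets $W_1,\dots,W_m$
greedily, with $W_i$ a cherry or a triple in the tree of $P_i$.

For a cherry, $U_{P_i}(W_i)$ lies in the span of $\kappa$ vectors
$a_s\otimes b_s$. For a triple, it lies in the span of $\kappa^2$ vectors
$a_s\otimes b_{st}\otimes a'_t$. Here the $a_s$ and the $a'_t$ are the rows
of invertible matrices, and the vectors $b_s$ and $b_{st}$ are positive. In
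both cases, summing over the state of the second leaf is injective on
$U_{P_i}(W_i)$. This operation vanishes on $U_R(W_i)$. Hence
$U_{P_i}(W_i)\cap U_R(W_i)=0$.

Put $R_0=R$. Suppose that $R_{i-1}$ is a nonzero contraction of $R$ over
$W_1\cup\dots\cup W_{i-1}$. Its support on $W_i$ is a nonzero subspace of
$U_R(W_i)$. So some functional $f_i$ on $W_i$ kills $P_i$ and has
$R_i=f_i(R_{i-1})\ne0$. Then $f_1\otimes\dots\otimes f_m$ kills every $P_i$
but not $R$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:local} and \ref{cor:criterion}]
The difference of two regular mixtures with at most $r$ classes each has at
most $2r$ terms. If its marginals on at most $36r$ leaves vanish, then it is
zero, by Theorem \ref{thm:marginals}.

When the difference is zero, partition its terms into irreducible relations.
The weights are positive, so each relation contains $b\ge1$ classes of the
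first mixture and $b'\ge1$ classes of the second. Theorem \ref{thm:main}(1)
now gives Corollary \ref{cor:local}.

Suppose that the first mixture satisfies the hypothesis of Corollary
\ref{cor:criterion}. If $b\ge2$, Theorem \ref{thm:main} forces $b+b'>2b$. So
$b'\ge b$ in every relation, with strict inequality when $b\ge2$. The
numbers $b$ sum to $r$, and the numbers $b'$ sum to at most $r$. Hence
$b=b'=1$ throughout. Each relation reads $\pi_iP_i=\pi'_jP'_j$, and summing
the entries gives $\pi_i=\pi'_j$ and $P_i=P'_j$.
\end{proof}

This last counting step is the one used in \cite{LP} to pass from a
splitting theorem to uniqueness.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For $0<\theta<1$ let $M(\theta)=\theta I+(1-\theta)J/4$, where $J$ is the
$4\times4$ matrix of ones. Fix a binary tree with $n$ leaves. Let
$P(\theta)$ be the Jukes-Cantor distribution with $M(\theta)$ on every
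pendant edge and $M(1/2)$ on every internal edge. For distinct $\theta$ and
$\theta'$ all pendant matrices differ, so $\ed(P(\theta),P(\theta'))\ge n$.

The marginal of $P(\theta)$ on $k$ leaves is a polynomial of degree at most
$k$ in $\theta$. The tensor $P(\theta)$ has degree exactly $n$. Indeed, its
Fourier coordinate at $n$ nonzero elements of $\zz_2\times\zz_2$ with sum
zero is a positive multiple of $\theta^n$.

Choose $\theta_1<\dots<\theta_{2r}$ in $(0,1)$ and put
\[
R=\sum_{j=1}^{2r}\frac{P(\theta_j)}{\prod_{i\ne j}(\theta_j-\theta_i)}.
\]
This divided difference annihilates the polynomials of degree at most
$2r-2$, and it annihilates none of degree $2r-1$. Its coefficients alternate
in sign and sum to zero. So $R$ is a nonzero multiple of the difference of
two regular $r$-class mixtures. For $n=2r-2$ we have $R=0$, which proves
(1). For $n=2r-1$ we have $R\ne0$, while all its marginals on $2r-2$ leaves
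vanish. This proves (2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} B.~L. Allen and M. Steel, Subtree transfer operations and their
induced metrics on evolutionary trees, \emph{Ann. Comb.} 5 (2001).

\bibitem{APRS} E.~S. Allman, S. Petrovi\'c, J.~A. Rhodes, and S. Sullivant,
Identifiability of two-tree mixtures for group-based models,
\emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 8 (2011).

\bibitem{ARS} E.~S. Allman, J.~A. Rhodes, and S. Sullivant, When do
phylogenetic mixture models mimic other phylogenetic models?,
\emph{Syst. Biol.} 61 (2012).

\bibitem{Bao} N. Bao, S. Nezami, H. Ooguri, B. Stoica, J. Sully, and
M. Walter, The holographic entropy cone, \emph{J. High Energy Phys.} (2015).

\bibitem{BSS} J. Batson, D.~A. Spielman, and N. Srivastava, Twice-Ramanujan
sparsifiers, \emph{SIAM J. Comput.} 41 (2012).

\bibitem{CF} M. Casanellas and J. Fern\'andez-S\'anchez, Relevant
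phylogenetic invariants of evolutionary models,
\emph{J. Math. Pures Appl.} 96 (2011).

\bibitem{Chang} J.~T. Chang, Full reconstruction of Markov models on
evolutionary trees: identifiability and consistency,
\emph{Math. Biosci.} 137 (1996).

\bibitem{FNW} M. Fannes, B. Nachtergaele, and R.~F. Werner, Finitely
correlated states on quantum spin chains, \emph{Comm. Math. Phys.} 144
(1992).

\bibitem{HHM} P. Hayden, M. Headrick, and A. Maloney, Holographic mutual
information is monogamous, \emph{Phys. Rev. D} 87 (2013).

\bibitem{KS} B. Kagy and S. Sullivant, Identifiability of large phylogenetic
mixtures for many phylogenetic model structures, arXiv:2508.05832 (2025).

\bibitem{Kruskal} J.~B. Kruskal, Three-way arrays: rank and uniqueness of
trilinear decompositions, with application to arithmetic complexity and
statistics, \emph{Linear Algebra Appl.} 18 (1977).

\bibitem{LS} C. Long and S. Sullivant, Identifiability of 3-class
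Jukes-Cantor mixtures, \emph{Adv. in Appl. Math.} 64 (2015).

\bibitem{LP} B. Lovitz and F. Petrov, A generalization of Kruskal's theorem
on tensor decomposition, \emph{Forum Math. Sigma} 11 (2023).

\bibitem{MMS} F.~A. Matsen, E. Mossel, and M. Steel, Mixed-up trees: the
structure of phylogenetic mixtures, \emph{Bull. Math. Biol.} 70 (2008).

\bibitem{MS} F.~A. Matsen and M. Steel, Phylogenetic mixtures on a single
tree can mimic a tree of another topology, \emph{Syst. Biol.} 56 (2007).

\bibitem{MR} E. Mossel and S. Roch, Phylogenetic mixtures: concentration of
measure in the large-tree limit, \emph{Ann. Appl. Probab.} 22 (2012).

\bibitem{PYHP} F. Pastawski, B. Yoshida, D. Harlow, and J. Preskill,
Holographic quantum error-correcting codes: toy models for the bulk/boundary
correspondence, \emph{J. High Energy Phys.} (2015).

\bibitem{RS} J.~A. Rhodes and S. Sullivant, Identifiability of large
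phylogenetic mixture models, \emph{Bull. Math. Biol.} 74 (2012).

\bibitem{ShV} A. Shpilka and I. Volkovich, Read-once polynomial identity
testing, \emph{Comput. Complexity} 24 (2015).

\bibitem{SFB} J. Snyman, C. Fox, and D. Bryant, Parsimony and the rank of a
flattening matrix, \emph{J. Math. Biol.} 86 (2023). Theorem numbering as in
arXiv:2111.14961.

\bibitem{SSH} M.~A. Steel, L.~A. Sz\'ekely, and M.~D. Hendy, Reconstructing
trees when sequence sites evolve at variable rates,
\emph{J. Comput. Biol.} 1 (1994).

\bibitem{SV} D. \v{S}tefankovi\v{c} and E. Vigoda, Phylogeny of mixture
models: robustness of maximum likelihood and non-identifiable distributions,
\emph{J. Comput. Biol.} 14 (2007).

\end{thebibliography}

\end{document}
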